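# Optimal On-Policy Completion of Off-Policy Data in Tabular and Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning (RL) agent that needs on-policy data often holds a log of off-policy episodes. Zhong et al. (2022) observed in experiments that adaptively collecting further episodes can make the pooled data resemble on-policy data. We show that in finite episodic Markov decision processes (MDPs) the resemblance can be made exact, and we determine its price. We introduce *On-Policy Completion*, a sampling rule that knows neither the dynamics nor how the log was collected. Take any adaptive logger, any fixed evaluation policy and any total sample size $N$. Given the logger's random seed, our rule attains the smallest possible total variation distance between the pooled transitions and those of $N$ i.i.d. on-policy episodes. For a large log of $m$ i.i.d. episodes, this distance falls from near one to near zero at $N=Cm$, where $C$ is the largest ratio of behavior to evaluation state-action probabilities. We also prove that tabular Robust On-Policy Sampling makes the Monte Carlo estimator asymptotically efficient past the same threshold. For i.i.d. logs and new episodes run in parallel, we find sharp thresholds in two continuous settings: exact completion in linear-Gaussian systems, and matching of feature averages in non-degenerate linear MDPs.

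## 1 Introduction

An on-policy algorithm needs data from the policy it is learning about. Data from other policies is usually reweighted or discarded. Zhong et al. (2022) proposed a third option: keep the old data at full weight, and collect new data that compensates for it.

A small example shows what this could achieve. A task has 100 steps, with one state and two actions at each step. A log holds 9,000 episodes that always take action A. The evaluation policy takes action B with probability 0.1 at every step, so it produces an all-A episode with probability below $10^{-4}$. As trajectories, the logged episodes are almost useless. Yet 10,000 on-policy episodes would contain about 9,000 uses of A and 1,000 uses of B at each step. A little over 1,000 new episodes that mostly take B should therefore supply everything that is missing.

In a general MDP this is harder. The missing transitions depend on the unknown dynamics. The agent cannot jump to the states where they are missing, and the log may have been collected adaptively. So we ask: *how many new episodes does it take to turn an off-policy log into on-policy data, and can an agent without a model achieve that number?*

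We answer this question with a rule called *On-Policy Completion* (OPC). It keeps one integer per state-action pair and only needs to draw actions from the evaluation policy. In finite episodic MDPs, for an evaluation policy fixed independently of the log, we prove the following.

- OPC is exactly optimal in the total variation criterion of Section 3.2. This holds for every MDP, logger and sample size, even against samplers that know all three. When OPC succeeds, the pooled transitions can be reassembled into i.i.d. on-policy episodes with none left over (Theorem 1).
- For $m$ i.i.d. logged episodes, the number of new episodes needed is $(C-1)m$ to first order. Here $C$ is a ratio of state-action probabilities, which can be exponentially smaller than the ratio of trajectory probabilities. Diluting the log by on-policy sampling needs order $m^2$ episodes (Theorem 2).
- With unknown noisy rewards, no post-processing can make a logged episode worth more than one on-policy episode, to first order (Theorem 3).

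We then prove that the tabular algorithm of Zhong et al. reaches the same threshold for policy evaluation (Theorem 4). Finally, for i.i.d. logs and parallel collection, we find the thresholds for linear-Gaussian systems and for non-degenerate linear MDPs (Theorems 5 and 6).

## 2 Related Work

Robust On-Policy Sampling (ROS) favors actions that are under-represented in the data (Zhong et al., 2022). Its theory starts from an empty data set, and its use with initial data is supported by experiments. Corrado and Hanna (2026) apply the idea to policy gradient methods with buffers of older data. They prove that the state frequencies of the tabular rule converge. Neither paper determines how much new data a log requires. Other work chooses new data to complement a log for a particular estimator (Tucker and Joachims, 2022) or for identifying a good policy (Wagenmaker and Pacchiano, 2023; Wang et al., 2026). Our target is the law of the data itself, so our exact guarantees pass to any algorithm that consumes it.

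The closest methods replay stored outcomes. The queue-based evaluator of Mandel et al. (2016) simulates an agent from logged transitions and stops when a queue is empty. Our reassembly step is this replay. Artificial Replay (Banerjee et al., 2022) serves a bandit algorithm from a log and pulls an arm only when the log has no unused sample of it. With a single state, OPC is essentially that rule applied to a fixed policy. In an MDP the missing sample may lie at a state that the agent does not occupy, and this is the difficulty we resolve. Cui et al. (2022) generate trajectories of noise-free linear systems from linear combinations of logged ones. We handle process noise by using orthogonal combinations and choosing new actions that make them possible.

Marginalized importance sampling also replaces trajectory ratios by state-action ratios (Liu et al., 2018; Kallus and Uehara, 2020). It needs the log to cover the evaluation policy. Our ratio points the other way, so the log may omit actions entirely.

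Our proofs borrow several tools. One is the stack representation of random walks (Diaconis and Fulton, 1991). Theorem 1 is in the spirit of the least action principle for abelian networks (Bond and Levine, 2016), a form of which Friedrich and Levine (2013) use to correct an approximate simulation into an exact one. Section 6 uses the Gaussian invariance behind rotation tests (Langsrud, 2005) and the vertex rounding of balanced survey sampling (Deville and Tillé, 2004).

## 3 Preliminaries

### 3.1 Notation

We consider an episodic MDP with horizon $l$. The state includes the time step, so the state space is a disjoint union of layers $\mathcal S_0,\dots,\mathcal S_{l-1}$. Any discounting is absorbed into the rewards. Except in Section 6.1, the action set $\mathcal A$ is finite and rewards are bounded. The evaluation policy $\pi$ is Markov, and it is fixed independently of the log unless we say otherwise. It has value $v$ and value functions $V$ and $Q$. We write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$ and $x_+=\max(x,0)$.

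Sections 4 and 5 use the following assumption.

**Assumption 1.** A known map $\psi$ divides each layer into finitely many cells. The law of the *outcome* $(r,s')$ given $(s,a)$ depends only on the *pair* $k=(\psi(s),a)$.

Every finite MDP satisfies this with $\psi$ the identity. In general the states may be continuous, and $\pi$ may depend on the whole state. Let $\mathcal K_t$ be the set of pairs in layer $t$, and let $\mathcal K=\bigcup_t\mathcal K_t$. Let $\mu^\pi(k)$ be the probability that an episode of $\pi$ uses $k$.

### 3.2 Data Collection with Initial Data

A *logger* collects $m$ episodes. It may choose each action from everything it has seen and from a random seed $\omega$. An *i.i.d. log* is the special case of independent episodes of one Markov policy $\beta$. A *sampler* then collects $N-m$ more episodes. The pooled data set is $D$. We write $c(k)$ for the number of uses of $k$ in the log, and $n(k)$ for the number in $D$.

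The *table* $T(D)$ lists the initial states and, for each pair, its observed outcomes. Each list is in order of collection. Let $T^*$ be the table of $N$ i.i.d. episodes of $\pi$, independent of $\omega$. The *completion error* of a sampler is

$$\operatorname{err}_N=\operatorname{TV}\big((\omega,T(D)),\ (\omega,T^*)\big),$$

where TV is the total variation distance between laws. Equivalently, it is the distance between the two tables given the seed, averaged over the seed.

### 3.3 Monte Carlo Policy Evaluation

The Monte Carlo estimate $\operatorname{MC}(D)$ is the total reward in $D$ divided by $N$. It is a function of the table. Define

$$\sigma^2(s,a)=\operatorname{Var}\big(r+V(s')\mid s,a\big),\qquad \sigma_*^2=\operatorname{Var}V(s_0)+\mathbf E_\pi\sum_t\sigma^2(s_t,a_t).$$

Then $\sigma_*^2/N$ is the nonparametric efficiency bound for estimating $v$ from $N$ on-policy episodes (Kallus and Uehara, 2020).

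## 4 Data-Conditioned Limits on Completion

A sampler can add transitions, but it cannot remove them. To measure this obstruction, replay the logger against $T^*$. Whenever the logger starts an episode or uses a pair, give it the next entry of the corresponding list. Let

$$\varepsilon_N=\Pr(\text{the replay runs out of entries before finishing its } m \text{ episodes}).$$

**Proposition 1.** Under Assumption 1, every sampler has $\operatorname{err}_N\ge\varepsilon_N$. This includes samplers that know the MDP, the logger, $\omega$ and $N$.

*Proof.* See Appendix A.

Correcting the expected counts is not enough to attain this bound. Return to the example of Section 1 with $N=2m$. Taking B independently with probability 0.2 in the new episodes makes every expected count correct. However, the number of uses of B at a given step then has variance $0.08N$, while its on-policy variance is $0.09N$. By the central limit theorem, the completion error stays bounded away from zero.

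## 5 Optimal On-Policy Data Completion

### 5.1 On-Policy Completion

ROS compares each action count with its expectation under $\pi$. OPC compares it with a count *sampled* from $\pi$. Every visit to a state, logged or new, issues one request for an action. The agent only takes actions whose requests are still unserved.

**Algorithm 1: On-Policy Completion**

1. Set the *balance* $b(k)=0$ for every pair $k$.
2. For each logged step $(s,a)$, draw a *request* $\tilde a\sim\pi(\cdot|s)$. Add one to $b(\psi(s),\tilde a)$ and subtract one from $b(\psi(s),a)$.
3. At each step of each new episode, in state $s$:
   - Draw a request $\tilde a\sim\pi(\cdot|s)$ and add one to $b(\psi(s),\tilde a)$.
   - Take any action $a$ with $b(\psi(s),a)>0$, and subtract one from that balance.

The balances of the current cell sum to one when the action is chosen, so a valid action always exists.

If whole trajectories are wanted, we store each request with the visit that issued it and *reassemble* the table. Start at the first unread initial state $s$, and take its request $\tilde a$ as the action. Read the first unread outcome $(r,s')$ of $(\psi(s),\tilde a)$. Continue from $s'$ with the request stored there, and repeat for each episode.

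### 5.2 OPC Optimality

The proofs for this subsection are in Appendix B.

**Theorem 1.** Suppose Assumption 1 holds, and take any logger. OPC can be coupled with i.i.d. episodes $H_1^*,H_2^*,\dots$ of $\pi$, independent of $\omega$, so that the following hold for all $N\ge m$. Here $T^*$ and $n^*$ are the table and counts of $H_1^*,\dots,H_N^*$.

(a) Corresponding lists of $T(D)$ and $T^*$ agree up to the length of the shorter one, and for every $t$,
$$\sum_{k\in\mathcal K_t}\big(n(k)-n^*(k)\big)_+\le\sum_{j\le t}\sum_{k\in\mathcal K_j}\big(c(k)-n^*(k)\big)_+ .$$

(b) Three events coincide: $c(k)\le n^*(k)$ for all $k$; all balances are zero after episode $N$; and $T(D)=T^*$. On this event, reassembly returns exactly $H_1^*,\dots,H_N^*$.

(c) That event has probability $1-\varepsilon_N$. OPC has $\operatorname{err}_N=\varepsilon_N$, which is the minimum over all samplers.

**Remark 1.** By (b), the agent can see when it has finished. Suppose every logged pair has positive probability under $\pi$. Then $n^*$ eventually dominates $c$, so OPC finishes almost surely. If we fix $N$ in advance and keep collecting beyond it when necessary, the first $N$ reassembled episodes are i.i.d. on-policy with no error at all.

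For an i.i.d. log, define

$$C=\max_{k:\,\mu^\beta(k)>0}\frac{\mu^\beta(k)}{\mu^\pi(k)}\in[1,\infty],\qquad \rho=\min_{k:\,\mu^\beta(k)>0}\mu^\pi(k).$$

Let $k_*$ be a pair that attains $C$.

**Theorem 2.** Suppose Assumption 1 holds and the log is i.i.d.

(a) If $N\ge Cm$, then OPC has
$$\operatorname{err}_N\le2|\mathcal K|\exp\Big(-\tfrac{\rho}{4}\big(\sqrt N-\sqrt{Cm}\big)^2\Big).$$

(b) If $m\le N<Cm$, then every sampler has
$$\operatorname{err}_N\ge1-2\exp\Big(-\tfrac{\mu^\beta(k_*)}{4}\big(\sqrt m-\sqrt{N/C}\big)^2\Big).$$

(c) Let $\Delta=\max_k|\mu^\beta(k)-\mu^\pi(k)|$. Sampling the new episodes i.i.d. from $\pi$ gives
$$\operatorname{err}_N\ge1-2\exp\big(-m^2\Delta^2/(2N)\big).$$

The lower bounds also hold if $\omega$ is left out of the definition of $\operatorname{err}_N$.

For a fixed problem with $C<\infty$ and a fixed error level, completion therefore takes $(C-1)m+O(\sqrt m)$ new episodes. In the example of Section 1, $C=10/9$, while the trajectory ratio is $(10/9)^{100}$.

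One might hope to do better by discarding data or by simulating from a fitted model. The next result allows arbitrary post-processing.

**Theorem 3.** Fix a finite MDP with known transitions, and fix policies $\beta$ and $\pi$. Let the rewards be $\pm1$, independent of the next state given the pair, with unknown means. A procedure receives $m=m_N$ i.i.d. episodes of $\beta$, collects $m'=m'_N$ more, and outputs $N$ trajectories. Suppose that as $N\to\infty$ its output is within $o(1)$ in total variation of $N$ i.i.d. episodes of $\pi$, uniformly over the mean rewards. Then

$$m'\ \ge\ N-m+\max_t\sum_{k\in\mathcal K_t}\big(m\mu^\beta(k)-N\mu^\pi(k)\big)_+-o(N).$$

So, to first order, a logged episode saves at most one new episode. The whole log can be used at that rate only if $N\ge Cm$.

Exactness also gives a guarantee for learning. Consider any on-policy algorithm that computes $\pi_j$ from its earlier batches and then asks for $N$ episodes of $\pi_j$. While $\pi_j$ is being computed, let the actors collect $m$ episodes with the stale policy $\pi_{j-1}$, unseen by the learner. Complete these episodes with OPC, and give the reassembled batch to the learner. Write $\varepsilon_N(\beta,\pi)$ for the value of $\varepsilon_N$ with an i.i.d. log from $\beta$.

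**Corollary 1.** Under Assumption 1, with the first batch collected on-policy, $J$ rounds of this procedure can be coupled with $J$ rounds of the ordinary on-policy algorithm. All batches and policies agree, except with probability at most $\mathbf E\sum_{j=2}^J\varepsilon_N(\pi_{j-1},\pi_j)$. The expectation is over the ordinary run.

### 5.3 ROS with Initial Data

With a tabular softmax policy and step size tending to infinity, ROS takes an action that maximizes $\pi(a|s)n(s)-n(s,a)$ (Zhong et al., 2022, Appendix B). These are the current counts, including the log, and $n(s)=\sum_an(s,a)$. We call this rule *tabular ROS*. It aims at the expected on-policy counts, so we measure it by

$$X_t=\sum_{k\in\mathcal K_t}\big(n(k)-N\mu^\pi(k)\big)_+ .$$

The ratio $X_t/N$ is the total variation error of the empirical state-action distribution at step $t$. Since $n\ge c$, every sampler has $X_t\ge e_t$, where $e_t=\sum_{k\in\mathcal K_t}(c(k)-N\mu^\pi(k))_+$.

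**Theorem 4.** Run tabular ROS in a finite MDP.

(a) For any logger, and even if $\pi$ is chosen after seeing the log,
$$\mathbf E\max_tX_t\le\mathbf E\sum_te_t+|\mathcal S||\mathcal A|+\sqrt{l|\mathcal S|N}.$$

(b) Fix $\pi$, $\eta>0$ and an i.i.d. logger with $C<\infty$. Let $N\to\infty$ with $N\ge(1+\eta)Cm$. With probability $1-e^{-\Omega(N)}$, every state satisfies $\sum_a|n(s,a)-\pi(a|s)n(s)|\le2|\mathcal A|$. Moreover,
$$N\,\mathbf E\big(\operatorname{MC}(D)-v\big)^2\to\sigma_*^2 .$$

*Proof.* See Appendix C.

Past the threshold, the unweighted average is thus asymptotically as accurate as an efficient estimator given $N$ on-policy episodes.

## 6 Continuous State Spaces

We now drop Assumption 1. Throughout this section the log is i.i.d. The new episodes run *in parallel*, meaning that the sampler sees all their states at step $t$ before choosing their actions. The proofs are in Appendix D.

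### 6.1 Linear-Gaussian Systems

**Assumption 2.** States lie in $\mathbb R^p$, actions lie in $\mathbb R^q$, and $s_0$ is Gaussian. Let $z_t=(1,s_t,a_t)\in\mathbb R^d$, where $d=1+p+q$. Then $s_{t+1}=\Theta_tz_t+w_t$, with independent noises $w_t\sim\mathcal N(0,\Gamma_t)$. All parameters are unknown.

States need not repeat, so we replace the reordering of transitions by a rotation. The algorithm maintains $N$ *output* trajectories, which start at the $N$ real initial states. Let $Z_t$ and $\tilde Z_t$ be the $N\times d$ matrices whose rows are the real and the output vectors $z_t$. Let $L_t$ consist of the $m$ logged rows of $Z_t$.

**Algorithm 2: Linear-Gaussian Completion.** For $t=0,\dots,l-1$:

1. Draw actions from $\pi$ at the output states. This determines $\tilde Z_t$.
2. If $G_t=\tilde Z_t^\top\tilde Z_t-L_t^\top L_t$ is not positive semidefinite, report failure.
3. Choose the new real actions so that $Z_t^\top Z_t=\tilde Z_t^\top\tilde Z_t$, using equation (5) of Appendix D.
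4. Choose an orthogonal matrix $O_t$ with $O_tZ_t=\tilde Z_t$.
5. Execute the actions. Multiply the matrix of all $N$ real next states by $O_t$ to obtain the next output states.

Let $\Sigma_t^\pi=\mathbf E_\pi z_tz_t^\top$, and define $\Sigma_t^\beta$ likewise. Let $C_{\rm G}$ be the least number with $\Sigma_t^\beta\preceq C_{\rm G}\Sigma_t^\pi$ for all $t$.

**Theorem 5.** Suppose Assumption 2 holds, the moments above and $C_{\rm G}$ are finite, and $N-m\ge d$. The policies may be nonlinear.

(a) Algorithm 2 can be coupled with $N$ i.i.d. episodes of $\pi$ so that its output equals them unless it fails. In that case, for every reward that is quadratic in $(s,a)$, $\operatorname{MC}(D)$ equals the Monte Carlo estimate of those episodes.

(b) Fix $\eta\in(0,1)$ and let $m\to\infty$. If $N\ge(1+\eta)C_{\rm G}m$, the failure probability tends to zero. If $N\le(1-\eta)C_{\rm G}m$, then under every sampler the total variation distance between $(Z_t^\top Z_t)_t$ and its on-policy counterpart tends to one.

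(c) Suppose that under both policies every linear function of $z_t$ has sub-Gaussian norm at most $K$ times its $L^2$ norm. There is a constant $c_K$, depending only on $K$, such that the failure probability is at most $\delta$ whenever
$$\sqrt N\ge\sqrt{C_{\rm G}}\Big(\sqrt m+c_K\sqrt{d+\log(l/\delta)}\Big).$$

**Remark 2.** Affine policies with Gaussian or zero action noise satisfy the condition in (c) with an absolute constant $K$, even in unstable systems. Also, $C_{\rm G}$ can be finite when the two state-action laws are mutually singular, in which case no importance weights exist.

### 6.2 Linear MDPs

**Assumption 3.** For each $t$ we know a linear space $\mathcal F_t$ of bounded functions on $\mathcal S_t\times\mathcal A$, of dimension at most $d$. It contains the mean reward. For $t<l-1$ it also contains $(s,a)\mapsto\mathbf E[g(s')|s,a]$ for every bounded measurable $g$.

This is the linear MDP model of Jin et al. (2020). Index the logged episodes by $i\le m$. At step $t$, the sampler looks for action distributions $q_{m+1},\dots,q_N$ such that

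$$\sum_{i\le m}f(s_t^i,a_t^i)+\sum_{i>m}\sum_aq_i(a)f(s_t^i,a)=\sum_{i\le N}f(s_t^i,\pi)\quad\text{for all }f\in\mathcal F_t.\tag{1}$$

It takes a vertex of this polytope and draws the actions from it. If the polytope is empty, it follows $\pi$.

Define the *gap* $u_f(s,a)=f(s,a)-\min_{a'}f(s,a')$ and the seminorm $\|f\|=\sup u_f$. Taking extrema over all $t$ and all $f\in\mathcal F_t$ with $\|f\|=1$, set

$$\kappa=\inf\mathbf E_\pi u_f(s_t,a_t),\qquad C_{\mathcal F}=\max\Big\{1,\ \sup\frac{\mathbf E_\beta u_f(s_t,a_t)}{\mathbf E_\pi u_f(s_t,a_t)}\Big\}.$$

We call the problem *non-degenerate* if $0<\kappa<\infty$. Since gaps are nonnegative, $C_{\mathcal F}$ is at most the largest state-action density ratio of $\beta$ to $\pi$.

**Theorem 6.** Suppose Assumption 3 holds and the problem is non-degenerate. Fix $\eta\in(0,1)$.

(a) Suppose $\kappa(N-C_{\mathcal F}m)\ge\sqrt{2Nl\log(2l(3N)^d/\delta)}+ld+2$. With probability at least $1-\delta$,
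$$\Big|\sum_{i\le N}\big(f(s_t^i,a_t^i)-f(s_t^i,\pi)\big)\Big|\le d\,\|f\|\quad\text{for all }t\text{ and }f\in\mathcal F_t .$$

(b) Let $N\to\infty$ with $N\ge(1+\eta)C_{\mathcal F}m$. Then $\operatorname{MC}(D)$ and the pooled average of each $f\in\mathcal F_t$ estimate their on-policy means with mean squared error $O(1/N)$. If also $\sigma^2\in\mathcal F_t$ on every layer, then $N\,\mathbf E(\operatorname{MC}(D)-v)^2\to\sigma_*^2$.

(c) There is a fixed set of at most two functions in $\bigcup_t\mathcal F_t$ with the following property. Whenever $m\le N\le(1-\eta)C_{\mathcal F}m$, under every sampler, the pooled average of one of them has bias at least $\eta\kappa/2$ in absolute value.

## 7 Discussion and Future Work

In all three models the threshold depends on the unknown dynamics, yet a rule that never plans ahead reaches it. Correcting the pooled actions at one step also corrects the pooled states at the next. The new episodes are therefore carried to the states that the log lacks.

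The results have limits. Completion saves at most a fraction $1/C$ of the episodes, so it is most useful when the log does not greatly over-represent any pair. Below the threshold it can be better to discard part of the log, and we do not give an optimal rule for doing so. Exactness requires that $\pi$ was not chosen using the log. Only Theorem 4(a) is free of that restriction. In Algorithm 2 the new episodes supply all the action energy that the log lacks, so their actions can be large when they are few. We report no experiments. Continuing tasks, constrained actions and exact completion for nonlinear dynamics remain open.

## 8 Conclusion

In finite episodic MDPs, a model-free counting rule completes any off-policy log with the least error that any sampler can achieve for a fixed evaluation policy. For i.i.d. logs, every logged episode replaces one on-policy episode once the total sample size passes $Cm$. Analogous thresholds hold under parallel collection in linear-Gaussian systems and, for feature averages, in non-degenerate linear MDPs.

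## Appendix A. Proof of Proposition 1

Let $B$ be the set of all $(\omega,T)$ for which the logger with seed $\omega$, replayed against $T$, finishes its $m$ episodes. Under any sampler, each list of $T(D)$ begins with the outcomes that the logger actually saw. Replay against $T(D)$ therefore reproduces the log, and $(\omega,T(D))\in B$ always. By definition, $(\omega,T^*)\in B$ with probability $1-\varepsilon_N$. The two laws differ by $\varepsilon_N$ on $B$. ∎

## Appendix B. Proofs of OPC Properties

### Proof of Theorem 1

*The coupling.* Give each pair $k$ an infinite stack of i.i.d. cards $(r,s',\tilde a)$. Here $(r,s')$ has the outcome law of $k$, and $\tilde a\sim\pi(\cdot|s')$. The card *points to* the pair $(\psi(s'),\tilde a)$. Cards in the last layer carry only a reward. Add a start stack, regarded as layer $-1$, with cards $(s_0,\tilde a)$. The stacks are independent of each other and of $\omega$.

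We read the same stacks twice, each time from the top.

- In the *real* reading, the logger acts first and OPC follows. Each use of a pair draws its next card, and each episode begins with the next start card. The logger does not see $\tilde a$. OPC uses $\tilde a$ as the request for the visit to the state on that card.
- In the *reference* reading, each episode draws a start card and then follows the pointers. These episodes are $H_1^*,H_2^*,\dots$

Within either reading, the next unread card of a stack is independent of everything read so far. Hence the real reading has the law of the logger followed by OPC, and the reference episodes are i.i.d. episodes of $\pi$. The latter depend only on the stacks, so they are independent of $\omega$.

*Part (a).* Both readings take an initial segment of each stack, which gives the agreement of lists.

Let $R(k)$ be the number of real requests for $k$ after $N$ episodes, so that $b(k)=R(k)-n(k)$. If OPC never uses $k$, then $n(k)=c(k)$. Otherwise $b(k)\ge0$ just after its last use of $k$, and $b(k)$ cannot decrease afterwards. Thus

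$$n(k)\le\max\{c(k),R(k)\}.\tag{2}$$

Let $E_t=\sum_{k\in\mathcal K_t}(n(k)-n^*(k))_+$. This is the number of layer-$t$ cards drawn in the real reading but not in the reference reading. Both readings draw $N$ start cards, so $E_{-1}=0$.

For $k\in\mathcal K_t$, $R(k)$ counts the cards of layer $t-1$ that point to $k$ and are drawn in the real reading. Likewise $n^*(k)$ counts those drawn in the reference reading. Each card points to a single pair, so

$$\sum_{k\in\mathcal K_t}\big(R(k)-n^*(k)\big)_+\le E_{t-1}.$$

With (2), this gives $E_t\le E_{t-1}+\sum_{k\in\mathcal K_t}(c(k)-n^*(k))_+$. Induction on $t$ proves (a).

*Part (b).* Suppose $c\le n^*$. Part (a) gives $n\le n^*$. Both sum to $N$ on each layer, so $n=n^*$. The readings then draw the same cards. Hence the tables agree, $R=n^*=n$, and all balances are zero. Reassembly repeats the reference reading.

Conversely, equal tables imply $n^*=n\ge c$. Finally, suppose all balances are zero, so that $n=R$. If the readings draw the same cards in layer $t-1$, then $R=n^*$ on $\mathcal K_t$, and so they draw the same cards in layer $t$. By induction $n^*=n\ge c$.

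*Part (c).* The replay against $T^*$ follows the real logger until it runs out of entries. It finishes exactly when $c\le n^*$, so this event has probability $1-\varepsilon_N$. The coupling gives $\operatorname{err}_N\le\varepsilon_N$, and Proposition 1 gives equality and optimality. ∎

### Proof of Theorem 2

Let $Y$ be binomial with mean $y$. The Chernoff bound for the tail of $Y$ beyond $x$ is $\exp(-x\log(x/y)+x-y)$. Since $\log(x/y)\ge2(1-\sqrt{y/x})$, this is at most $\exp(-(\sqrt x-\sqrt y)^2)$.

Now take binomials $Y_1,Y_2$ with means $y_1\le y_2$, and set $\sqrt x=(\sqrt{y_1}+\sqrt{y_2})/2$. Then

$$\Pr(Y_1\ge x)+\Pr(Y_2\le x)\le2\exp\big(-(\sqrt{y_2}-\sqrt{y_1})^2/4\big).\tag{3}$$

No independence between $Y_1$ and $Y_2$ is needed, and the bound also holds for $y_1=0$. An episode uses each pair at most once. So $c(k)$ and $n^*(k)$ are binomial, with means $m\mu^\beta(k)$ and $N\mu^\pi(k)$.

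(a) Consider a pair with $\mu^\beta(k)>0$. The square roots of the two means differ by at least $\sqrt\rho(\sqrt N-\sqrt{Cm})$. Bound $\Pr(c(k)>n^*(k))$ by (3), take a union bound over such pairs, and apply Theorem 1.

(b) Apply (3) with $Y_1=n^*(k_*)$ and $Y_2=c(k_*)$, whose means are $N\mu^\beta(k_*)/C$ and $m\mu^\beta(k_*)$. Every sampler has $n(k_*)\ge c(k_*)$. Hence the event that the list of $k_*$ has length at least $x$ separates the two tables by the stated amount.

(c) Take a pair $k$ attaining $\Delta$. Both $n(k)$ and $n^*(k)$ are sums of $N$ independent Bernoulli variables, and their means differ by $m\Delta$. By Hoeffding's inequality, a test at the midpoint errs with probability at most $\exp(-m^2\Delta^2/(2N))$ under each law. ∎

### Proof of Theorem 3

Fix a pair $k$ with $\mu=\mu^\pi(k)>0$. Let $P_0$ be the law of the whole experiment when all mean rewards are zero. Let $P_1$ be its law when the mean at $k$ is changed to $N^{-1/2}$. Let $n(k)$ count the real uses of $k$. The chain rule gives

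$$D_{\rm KL}(P_0\|P_1)=-\tfrac12\log(1-1/N)\,\mathbf E_0n(k).$$

Let $Y$ be $N^{-1/2}$ times the sum of the *output* rewards at $k$. By the accuracy assumption and the Lindeberg central limit theorem, $Y$ converges in law to $\mathcal N(0,\mu)$ under $P_0$ and to $\mathcal N(\mu,\mu)$ under $P_1$. The divergence between these limits is $\mu/2$.

Divergence cannot increase under processing, and it is jointly lower semicontinuous under weak convergence. Therefore $\mathbf E_0n(k)\ge N\mu^\pi(k)-o(N)$. The log alone gives $\mathbf E_0n(k)\ge m\mu^\beta(k)$. Summing over any layer,

$$m+m'\ge\sum_{k\in\mathcal K_t}\max\{N\mu^\pi(k),m\mu^\beta(k)\}-o(N).$$

This is the claim, because $\sum_{k\in\mathcal K_t}\mu^\pi(k)=1$. ∎

### Proof of Corollary 1

Give both learners the same internal randomness and first batch. In each later round, condition on the past, which fixes $\pi_{j-1}$ and $\pi_j$. Apply Theorem 1 with new stacks, and give the reference episodes to the ordinary learner. If the runs agree so far, they separate in round $j$ with conditional probability at most $\varepsilon_N(\pi_{j-1},\pi_j)$. Sum over the first round of disagreement. ∎

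## Appendix C. Proof of Theorem 4

We use a standard decomposition.

**Lemma 1.** For any adaptive collection of $N$ episodes, $N(\operatorname{MC}(D)-v)=M+I$, where

$$M=\sum_{i}\big(V(s_0^i)-v\big)+\sum_{\text{steps}}\big(r+V(s')-Q(s,a)\big),\qquad I=\sum_{\text{steps}}\big(Q(s,a)-Q(s,\pi)\big).$$

The terms of $M$ are martingale differences, and $\mathbf EM^2=N\operatorname{Var}V(s_0)+\mathbf E\sum_{\text{steps}}\sigma^2(s,a)$.

*Proof.* The identity telescopes along each episode, with $V=0$ after the last step. In order of collection, each term of $M$ has conditional mean zero. The terms are therefore orthogonal, and their conditional variances give the formula. ∎

*Part (a).* The deficits $\pi(a|s)n(s)-n(s,a)$ sum to zero over $a$, so ROS always chooses an action whose deficit is nonnegative. Considering the last time it takes $a$ in $s$, if there is one, the final counts satisfy

$$n(s,a)\le\max\{c(s,a),\ \pi(a|s)n(s)+1\}.\tag{4}$$

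Let $\mu^\pi(s)=\sum_a\mu^\pi(s,a)$ and $Y_t=\sum_{s\in\mathcal S_t}(n(s)-N\mu^\pi(s))_+$. Then (4) gives

$$X_t\le e_t+Y_t+|\mathcal S_t||\mathcal A|.$$

Define $\xi(s')=n(s')-\sum_{s,a}n(s,a)P(s'|s,a)$, where $P$ is the transition kernel. For states in layer zero, use $\xi(s')=n(s')-N\mu^\pi(s')$ instead. Since $P$ is stochastic, $Y_t\le X_{t-1}+\sum_{s\in\mathcal S_t}|\xi(s)|$, with $X_{-1}=0$. Hence, on every sample path,

$$\max_tX_t\le\sum_te_t+|\mathcal S||\mathcal A|+\sum_s|\xi(s)|.$$

However $\pi$ was chosen, $\xi(s)$ is a sum of $N$ martingale differences bounded by one, and $\mathbf E\xi(s)^2\le\mathbf En(s)$. Since $\sum_sn(s)=lN$, the Cauchy–Schwarz inequality gives $\sum_s\mathbf E|\xi(s)|\le\sqrt{l|\mathcal S|N}$.

*Part (b).* Set $\zeta=\rho\eta/(4(1+\eta))$. Every pair with $\mu^\beta(k)>0$ satisfies $m\mu^\beta(k)\le N\mu^\pi(k)-4\zeta N$. By the Azuma–Hoeffding inequality, with probability $1-e^{-\Omega(N)}$ all these pairs satisfy $c(k)\le N\mu^\pi(k)-3\zeta N$, and $\sum_s|\xi(s)|\le\zeta N$. The other pairs have $c(k)=0$.

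On this event every $e_t$ is zero, and $X_t\le2\zeta N$ for large $N$. The positive and negative count errors on a layer have equal sums, so $n(s)\ge N\mu^\pi(s)-2\zeta N$. It follows that $c(s,a)\le\pi(a|s)n(s)$ for all pairs. By (4), $n(s,a)-\pi(a|s)n(s)\le1$. These differences sum to zero over $a$, which gives the bound $2|\mathcal A|$.

In Lemma 1 we now have $I=O(1)$ on this event and $I=O(N)$ otherwise. So $\mathbf EI^2=O(1)$. Part (a) gives $\mathbf EX_t=o(N)$, and hence $\mathbf EM^2/N\to\sigma_*^2$. The limit follows. ∎

## Appendix D. Proofs for Continuous State Spaces

### Proof of Theorem 5

*The algorithm is well defined.* We maintain the invariant that the real and the output vectors $(1,s_t)$ have the same Gram matrix. It holds at $t=0$.

Let $X$ be the matrix of the $N-m$ new rows $(1,s_t)$. Split $G_t$ into blocks according to $(1,s)$ and $a$. The invariant says that $G_{11}=X^\top X$. Since $N-m\ge d$, there is a matrix $U$ with $q$ orthonormal columns that are orthogonal to the columns of $X$.

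If $G_t\succeq0$, then $G_{11}G_{11}^+G_{12}=G_{12}$ and $G_{22}-G_{21}G_{11}^+G_{12}\succeq0$, where $+$ denotes the pseudoinverse. Take the new actions to be the rows of

$$A=XG_{11}^+G_{12}+U\big(G_{22}-G_{21}G_{11}^+G_{12}\big)^{1/2}.\tag{5}$$

Then $X^\top A=G_{12}$ and $A^\top A=G_{22}$, so $Z_t^\top Z_t=\tilde Z_t^\top\tilde Z_t$. The map $Z_tu\mapsto\tilde Z_tu$ is therefore an isometry between the column spaces. It extends to an orthogonal matrix $O_t$. A fixed Gram–Schmidt procedure makes the choices of $U$ and $O_t$ measurable.

Both first columns equal $\mathbf 1$, so $O_t\mathbf 1=\mathbf 1$. Hence step 5 preserves the invariant.

*Part (a).* Let $\mathcal H_t$ be generated by all logged, new and output states and actions through step $t$. Steps 1–4 read the log only through step $t$, and the logged episodes are independent. So the matrix $W_t$ of the $N$ real noise vectors is independent of $\mathcal H_t$, with i.i.d. $\mathcal N(0,\Gamma_t)$ rows.

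The matrix $O_t$ is orthogonal and $\mathcal H_t$-measurable. Given $\mathcal H_t$, the rows of $O_tW_t$ are thus again i.i.d. $\mathcal N(0,\Gamma_t)$. The next output states are

$$O_t\big(Z_t\Theta_t^\top+W_t\big)=\tilde Z_t\Theta_t^\top+O_tW_t.$$

This is the transition law of $N$ independent copies of the system.

For the analysis only, continue the output trajectories after a failure using $\pi$ and independent noise. The continued process consists of $N$ i.i.d. episodes of $\pi$, and it equals the output when there is no failure. A total of quadratic rewards is a linear function of the Gram matrices, which proves the last claim of (a).

*Part (b).* Failure implies that $L_t^\top L_t\not\preceq\tilde Z_t^\top\tilde Z_t$ for some $t$ in the continued process. Each of these two matrices has i.i.d. rows, lying in the range of $\Sigma_t^\pi$. The law of large numbers on that range gives the first claim.

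For the second claim, choose $t$ and $u$ with $u^\top\Sigma_t^\beta u=C_{\rm G}$ and $u^\top\Sigma_t^\pi u=1$. Under any sampler,

$$\|Z_tu\|^2/N\ge\|L_tu\|^2/N\ge(1-\eta)^{-1}-o_p(1).$$

For on-policy data, the same statistic tends to one in probability.

*Part (c).* We use Theorem 5.39 of Vershynin (2012). It concerns a matrix with $n$ independent isotropic sub-Gaussian rows in $\mathbb R^d$. With probability at least $1-2e^{-c_2x^2}$, its singular values lie within $c_1\sqrt d+x$ of $\sqrt n$. The constants depend only on the sub-Gaussian norm.

Apply it to $\tilde Z_t$ and to $L_t$, each whitened on the range of its own second-moment matrix. Let $y=\frac12c_K\sqrt{d+\log(l/\delta)}$ with $c_K$ large enough. With probability at least $1-\delta$, for all $t$,

$$\tilde Z_t^\top\tilde Z_t\succeq(\sqrt N-y)^2\,\Sigma_t^\pi,\qquad L_t^\top L_t\preceq C_{\rm G}(\sqrt m+y)^2\,\Sigma_t^\pi .$$

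The constant coordinate of $z_t$ forces $C_{\rm G}\ge1$. The hypothesis therefore gives $\sqrt N-y\ge\sqrt{C_{\rm G}}(\sqrt m+y)$, and no step fails. ∎

### Proof of Theorem 6

*Rounding.* The polytope (1) is defined by nonnegativity and at most $N-m+d$ equations. A vertex has at most that many nonzero coordinates, and each $q_i$ has at least one. So all but at most $d$ of the $q_i$ are point masses. Drawing the remaining actions changes the left side of (1) by at most $d\|f\|$. The bound in (a) therefore holds at every step at which (1) is feasible.

*Feasibility.* By the separating hyperplane theorem, (1) is feasible exactly when, for each $f\in\mathcal F_t$, its right side is at least the minimum of its left side. Subtract $\sum_{i\le N}\min_af(s_t^i,a)$ from both sides. The condition becomes

$$\Phi_t(f):=\sum_{i\le N}u_f(s_t^i,\pi)-\sum_{i\le m}u_f(s_t^i,a_t^i)\ge0 .$$

It suffices to check this for $\|f\|=1$.

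*Part (a).* Work modulo functions of seminorm zero, and take a $1/N$-net of the unit sphere of $\mathcal F_t$ with at most $(3N)^d$ points. Since $|u_f-u_{f'}|\le\|f-f'\|$, passing to the nearest net point changes $\Phi_t$ by at most 2.

For a net point $f$, apply Lemma 1 to the reward $u_f(s_t,\pi)$, paid at step $t$ only. This gives

$$\sum_{i\le N}u_f(s_t^i,\pi)=N\,\mathbf E_\pi u_f+M_f+I_f .$$

For $j<t$, the action-value function of this reward at step $j$ lies in $\mathcal F_j$ and takes values in $[0,1]$. Later steps contribute nothing to $I_f$. So $|I_f|\le ld$ if all earlier steps were feasible. Regardless of feasibility, $M_f$ has at most $Nl$ nonzero martingale increments, each conditionally confined to an interval of length one.

Let $x=\sqrt{\frac12Nl\log(2l(3N)^d/\delta)}$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$ every net point at every step satisfies

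$$M_f\ge-x,\qquad\sum_{i\le m}u_f(s_t^i,a_t^i)\le m\,\mathbf E_\beta u_f+x.$$

On this event, suppose the steps before $t$ are feasible. Then every $f\in\mathcal F_t$ with $\|f\|=1$ satisfies

$$\Phi_t(f)\ge\kappa(N-C_{\mathcal F}m)-2x-ld-2\ge0.$$

So step $t$ is feasible too, and induction proves (a).

*Part (b).* For large $N$, part (a) applies with $\delta=N^{-2}$. Take any bounded reward whose mean lies in $\mathcal F_t$ on each layer. Its action-value functions lie in the same spaces. In Lemma 1 we therefore have $\mathbf EI^2=O(1)$ and $\mathbf EM^2=O(N)$. This proves the first claim.

If $\sigma^2$ lies in these spaces, apply the first claim with $\sigma^2$ as the reward. This shows that $\mathbf EM^2/N\to\sigma_*^2$ for the original reward, which proves the second claim.

*Part (c).* The hypothesis forces $C_{\mathcal F}>1$. By compactness and $\kappa>0$, some $f\in\mathcal F_t$ with $\|f\|=1$ attains $C_{\mathcal F}$. Since $u_f\ge0$, under any sampler the expected pooled average of $u_f$ is at least

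$$\frac mN\,\mathbf E_\beta u_f\ge\frac{\mathbf E_\pi u_f}{1-\eta}\ge\mathbf E_\pi u_f+\eta\kappa .$$

Write $u_f=f-h$, where $h(s)=\min_af(s,a)$. The pooled average of $f$ or of $h$ then has bias at least $\eta\kappa/2$ in absolute value. If $t=0$, the average of $h$ is unbiased. If $t>0$, its bias equals that of the function $(s,a)\mapsto\mathbf E[h(s')|s,a]$, which lies in $\mathcal F_{t-1}$. ∎
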